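# Pareto Efficiency in Robust Optimization with Piecewise Linear Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

For robust linear programs with a bilinear objective, Iancu and Trichakis showed that one linear program (LP) decides whether a robustly optimal solution is Pareto robustly optimal (PRO) and, if it is not, improves it to one that is. We extend their theorem to objectives that are the minimum of an explicit list of biaffine functions, with the feasible set and the uncertainty set given as rational polytopes. We show that the test still takes one LP, built from at most one scenario per piece. When the pieces share their bilinear term, a constant number of LPs improves any robustly optimal solution to an exact PRO solution. For arbitrary pieces, we improve it, in time polynomial in the input size and $\log(1/\epsilon)$, to a robustly optimal solution that performs within $\epsilon$ of a PRO solution in every scenario. The tolerance cannot be removed. We construct instances with $n$ variables, $4n+1$ pieces and coefficients of constant size in which every PRO solution has a coordinate in $(0,10^{-2^{n-1}}]$, so that no PRO solution has a binary encoding of polynomial length.

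## 1 Introduction

A robust optimization (RO) model ranks decisions by their worst outcome. It may therefore return a decision that another one matches in every scenario and beats in some. Iancu and Trichakis (2014) called a robustly optimal decision *Pareto robustly optimal* (PRO) when this does not happen. Their Theorem 1 concerns the objective $p^Tx$, with $x$ and $p$ ranging over polytopes. It states that one LP, built from any scenario in the relative interior of the uncertainty set, either certifies that a robustly optimal solution is PRO or returns a PRO solution that dominates it.

Many objectives in RO are concave and piecewise linear instead. Examples include a newsvendor's profit, a piecewise linear utility of a portfolio's return, and the smallest slack in a system of uncertain constraints. The robust problem is then still an LP, but the theorem no longer applies. An epigraph reformulation does not help, since it retains only the worst-case value. The difficulty is that the kinks of the objective move with the decision, so an improvement may be confined to a small region of scenarios whose location is not known in advance.

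In this paper, we extend the theorem to the minimum of $K$ biaffine pieces, and we identify the point at which it breaks down. Our contributions are the following.

(a) We show that one LP of polynomial size decides whether a robustly optimal solution is PRO, and returns a dominating solution if it is not (Theorem 1). The LP is built from at most $K$ scenarios, which are computed in polynomial time.

(b) When all pieces have the same bilinear term, we obtain an exact PRO improvement from a constant number of LPs, regardless of the dimensions and of $K$ (Theorem 2). For $K=1$, both (a) and (b) reduce to the theorem of Iancu and Trichakis.

(c) For arbitrary pieces, we compute in polynomial time an improvement that is exactly robustly optimal and that no dominating solution beats by more than $\epsilon$ in any scenario (Theorem 3). The running time depends on $\epsilon$ only through its encoding length.

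(d) We prove that exact PRO solutions can all have exponential encoding length (Theorem 4). Hence the hypothesis in (b) cannot be dropped, and the tolerance in (c) cannot be set to zero. This requires no complexity-theoretic assumption.

Throughout, the data are rational, the feasible set and the uncertainty set are polytopes, and the pieces are listed explicitly. Section 4 discusses integer decisions and shows that the test becomes coNP-hard when the pieces are only described implicitly.

### 1.1 Literature review

Adelhütte et al. (2023) extended the results of Iancu and Trichakis to general Euclidean spaces, including robust semidefinite programs. Their objective remains affine in the uncertain parameter.

The closest work is that of Bertsimas et al. (2024) on two-stage problems. They define PRO solutions for nonlinear objectives, and show that Pareto optimal first-stage decisions are the PRO solutions of a static piecewise linear problem. They prove that such solutions exist under compactness, and they give a column-and-constraint generation method. To our knowledge, no polynomial-time test or improvement procedure was known for general explicit piecewise linear objectives, and neither was any lower bound on the size of their PRO solutions. Poss et al. (2026) classify the complexity of the underlying worst-case problems.

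When the objective has no bilinear term, undominated decisions are minimizers in the sense of polyhedral convex set optimization (Löhne and Schrage 2013). The algorithm of Löhne (2023) finds these by pushing facets outward, and it computes vertex representations along the way. The last LP in our Theorem 2 also pushes facets outward, but it treats all of them at once and enumerates no vertices.

Several other ingredients are classical. Lemma 1 is a polyhedral containment argument (see Freund and Orlin 1985). Algorithm 1 adds scenarios, as in Bertsimas et al. (2024), and reduces the dimension through successive LPs, as in the computation of the nucleolus (Maschler et al. 1979). Repeated squaring as a source of exponential size goes back to Khachiyan's example in semidefinite programming (see Pataki and Touzov 2021). There the squaring is imposed by nonlinear constraints. In Theorem 4 the feasible set is a box, and the squaring is forced by Pareto efficiency alone.

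### 1.2 Notation

We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the probability simplex in $\mathbb R^K$, $\mathbf 1$ for the all-ones vector, and $\mathrm{ri}(S)$ for the relative interior of $S$. The *size* of rational data is their binary encoding length.

We use the following standard facts. An LP can be solved in polynomial time, and its optimal value and its vertices have size polynomial in the size of its data (Schrijver 1986). One LP yields a relative interior point of a nonempty polyhedron (Freund et al. 1985). The projection of such a point lies in the relative interior of the projected polyhedron (Rockafellar 1970, Theorem 6.6).

## 2 Pareto Robustly Optimal Solutions

Let $X=\{x\in\mathbb R^n: Ax\le b\}$ and $U=\{p\in\mathbb R^m: Dp\ge d\}$ be nonempty and bounded. We consider the problem

$$
\underset{x\in X}{\text{maximize}}\ \ \min_{p\in U} f(x,p),\qquad f(x,p)=\min_{k\in[K]}f_k(x,p), \tag{1}
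$$

whose *pieces* are

$$
f_k(x,p)=\alpha_k(x)+\beta_k(x)^Tp,
$$

with $\alpha_k:\mathbb R^n\to\mathbb R$ and $\beta_k:\mathbb R^n\to\mathbb R^m$ affine. All data are rational. Dualizing the minimization over $U$ for each piece turns (1) into an LP of polynomial size. We denote its optimal set by $X^{\mathrm{RO}}$. The model of Iancu and Trichakis is the case $K=1$, $\alpha_1=0$, $\beta_1(x)=x$.

Write $y\succeq x$ if $f(y,p)\ge f(x,p)$ for all $p\in U$, and let

$$
X(x)=\{y\in X: y\succeq x\}.
$$

If $x\in X^{\mathrm{RO}}$, then $X(x)\subseteq X^{\mathrm{RO}}$.

**Definition 1.** *A solution $y\in X$ Pareto dominates $x$ if $y\succeq x$ and $f(y,p)>f(x,p)$ for some $p\in U$. A solution is PRO if it belongs to $X^{\mathrm{RO}}$ and no solution Pareto dominates it.*

For every $x\in X^{\mathrm{RO}}$, the set $X(x)$ contains a PRO solution. Indeed, by continuity, any maximizer of $\int_U f(y,p)\,dp$ over the compact set $X(x)$ is PRO, where the integral is taken in the affine hull of $U$.

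The following example shows that one interior scenario no longer suffices for the test.

**Example 1.** *Let $X=[0,1]^2$, $U=[-2,2]$ and*

$$
f(x,p)=\min\{0,\ x_1+p,\ x_2-p,\ 9-6p\}.
$$

*Every $x$ has worst-case value $-3$, so $X^{\mathrm{RO}}=X$. The objective is nondecreasing in $x$, with $f(x,-1)=x_1-1$ and $f(x,1)=x_2-1$. Hence $(1,1)$ is the only PRO solution. Yet the dominated solution $(0,1)$ is optimal in every scenario $\bar p\ge0$, and the dominated solution $(1,0)$ is optimal in every scenario $\bar p\le 0$.*

Two elementary facts are used repeatedly. The first describes $X(x)$ by a linear system of polynomial size.

**Lemma 1.** *Fix $x\in X$. A point $y\in X$ lies in $X(x)$ if and only if, for every $k\in[K]$, there are $\lambda^k\in\Delta_K$ and $\mu^k\ge0$ such that*

$$
\beta_k(y)-\sum_j\lambda^k_j\beta_j(x)=D^T\mu^k,\qquad
\alpha_k(y)-\sum_j\lambda^k_j\alpha_j(x)+d^T\mu^k\ge0. \tag{2}
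$$

*Proof of Lemma 1.* We have $y\succeq x$ if and only if, for every $k$, the LP

$$
\min_{p,s}\{f_k(y,p)-s:\ Dp\ge d,\ \ s\le f_j(x,p)\ \ \forall j\in[K]\}
$$

has a nonnegative value. This LP is feasible and bounded. Its dual maximizes the left side of the inequality in (2) over all $\lambda^k\in\Delta_K$ and $\mu^k\ge0$ that satisfy the equation in (2). Strong duality gives the claim. □

**Lemma 2.** *If a concave function $\phi$ is nonnegative on a convex set $S$ and vanishes at a point $\bar q\in\mathrm{ri}(S)$, then it vanishes on $S$.*

*Proof of Lemma 2.* For $q\in S$, write $\bar q=\theta q+(1-\theta)q'$ with $q'\in S$ and $0<\theta<1$. Then $0=\phi(\bar q)\ge\theta\phi(q)\ge0$. □

The next section answers two questions. How can we recognize that $x\in X^{\mathrm{RO}}$ is PRO? And how can we find a PRO solution in $X(x)$? For $K=1$ the same LP answers both, but in general their answers differ sharply.

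## 3 Testing and Finding PRO Solutions

### 3.1 Testing Pareto Optimality

A solution $x$ divides the uncertainty set into the polytopes

$$
U_k(x)=\{p\in U: f_k(x,p)\le f_j(x,p)\ \ \forall j\in[K]\},\qquad k\in[K].
$$

Let $I$ be the set of indices for which $U_k(x)$ is nonempty. It suffices to place one scenario in each of these cells. The kinks of the competing solutions need not be located.

**Theorem 1.** *Given $x\in X^{\mathrm{RO}}$, choose any $p^k\in\mathrm{ri}(U_k(x))$ for each $k\in I$, and consider the LP*

$$
\begin{aligned}
\underset{y,t}{\text{maximize}}\quad&\sum_{k\in I}\big(t_k-f(x,p^k)\big)\\
\text{subject to}\quad&t_k\le f_j(y,p^k),\qquad k\in I,\ j\in[K],\\
&y\in X(x),
\end{aligned} \tag{3}
$$

*where $X(x)$ is described by (2). If the optimal value is zero, then $x$ is PRO. Otherwise the optimal value is positive, and every optimal $y$ is robustly optimal and Pareto dominates $x$. In particular, Pareto robust optimality can be decided in polynomial time.*

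*Proof of Theorem 1.* Problem (3) maximizes $\sum_{k\in I}\big(f(y,p^k)-f(x,p^k)\big)$ over $X(x)$. Every term of this sum is nonnegative on $X(x)$, so there are two cases.

1. *The optimal value is zero.* Take any $y\in X(x)$ and $k\in I$. On $U_k(x)$, the function $f(y,\cdot)-f(x,\cdot)$ equals $f(y,\cdot)-f_k(x,\cdot)$, which is concave. It is nonnegative and vanishes at $p^k$, so by Lemma 2 it vanishes on $U_k(x)$. The cells cover $U$. Hence $f(y,\cdot)=f(x,\cdot)$ on $U$, and $y$ does not dominate $x$.

2. *The optimal value is positive.* An optimal $y$ lies in $X(x)\subseteq X^{\mathrm{RO}}$ and is strictly better than $x$ at some $p^k$.

For rational $x$, the set $I$ and the points $p^k$ are found by linear programming, and (3) has polynomial size. □

In the model of Iancu and Trichakis, there is one cell, and (2) says that $y-x$ lies in the dual cone of $U$. Problem (3) is then their LP. For $K>1$, the solution returned by (3) has its own cells, and it need not be PRO.

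### 3.2 Finding PRO Solutions Under a Common Bilinear Term

Suppose that there are a matrix $M$ and vectors $c_k$ such that $\beta_k(x)=Mx+c_k$ for all $k$, that is,

$$
f(x,p)=p^TMx+\min_{k\in[K]}\{\alpha_k(x)+c_k^Tp\}. \tag{4}
$$

This covers uncertain prices on the decisions combined with additive uncertainty, such as demand, inside the pieces. The two kinds of uncertainty may be coupled arbitrarily through $U$.

We proceed in two steps. The first fixes the bilinear term. The second lets the LP choose one scenario for each piece, jointly with the decision.

**Theorem 2.** *Assume (4). Given $x\in X^{\mathrm{RO}}$ and any $\bar p\in\mathrm{ri}(U)$, let*

$$
F=\arg\max_{y\in X(x)}f(y,\bar p),
$$

*choose any $x^1\in\mathrm{ri}(F)$, and consider the LP*

$$
\begin{aligned}
\underset{y,t,q}{\text{maximize}}\quad&\sum_{k\in[K]}t_k\\
\text{subject to}\quad&t_k\le f_j(y,\bar p)+(c_j-c_k)^T(q^k-\bar p),\qquad j,k\in[K],\\
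&q^k\in U,\qquad k\in[K],\\
&y\in X(x^1).
\end{aligned} \tag{5}
$$

*Then the $y$-component $\bar x$ of any optimal solution is PRO, and $\bar x\succeq x$. If $M=0$ or $K=1$, the same holds with $x^1=x$, so that (5) alone suffices.*

*Proof of Theorem 2.* We first show that the bilinear term is fixed on $X(x^1)$, in the sense that

$$
(p-\bar p)^TMy=(p-\bar p)^TMx^1\qquad\forall y\in X(x^1),\ p\in U. \tag{6}
$$

Let $v$ be the common value of $f(\cdot,\bar p)$ on $F$, and let $J=\{k: f_k(x^1,\bar p)=v\}$. For $k\in J$, the affine function $f_k(\cdot,\bar p)-v$ is nonnegative on $F$ and vanishes at $x^1$. By Lemma 2, it vanishes on $F$.

Take $y\in X(x^1)$. Then $y\in X(x)$ and $f(y,\bar p)\ge v$, so $y\in F$. Fix $p\in U$ and let $z=\pm(p-\bar p)$. For small $\tau>0$, the point $\bar p+\tau z$ lies in $U$, and the minimum defining $f(x^1,\bar p+\tau z)$ is attained by some $k\in J$. Therefore

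$$
0\le f(y,\bar p+\tau z)-f(x^1,\bar p+\tau z)\le f_k(y,\bar p+\tau z)-f_k(x^1,\bar p+\tau z)=\tau z^TM(y-x^1).
$$

Using both signs of $z$ gives (6). If $M=0$, then (6) holds trivially for $x^1=x$.

Next, define $\ell_k(p)=(Mx^1+c_k)^T(p-\bar p)$. By (6), for all $y\in X(x^1)$ and $p\in U$,

$$
f_k(y,p)=f_k(y,\bar p)+\ell_k(p).
$$

The right side of the first constraint in (5) thus equals $f_j(y,q^k)-\ell_k(q^k)$. Hence (5) maximizes $\sum_k\psi_k(y)$ over $X(x^1)$, where

$$
\psi_k(y)=\max_{q\in U}\{f(y,q)-\ell_k(q)\}.
$$

By this definition, $f(y,p)\le\psi_k(y)+\ell_k(p)$ on $U$. Since $f\le f_k$, we also have $\psi_k(y)\le f_k(y,\bar p)$, so $\psi_k(y)+\ell_k(p)\le f_k(y,p)$. Taking the minimum over $k$ gives

$$
f(y,p)=\min_k\{\psi_k(y)+\ell_k(p)\}\qquad\forall y\in X(x^1),\ p\in U. \tag{7}
$$

Now let $y\in X(\bar x)$. Then $y\in X(x^1)$ and $\psi_k(y)\ge\psi_k(\bar x)$ for all $k$. Optimality of $\bar x$ forces equality for every $k$, and (7) gives $f(y,\cdot)=f(\bar x,\cdot)$ on $U$. Since $\bar x\succeq x^1\succeq x$, the solution $\bar x$ is PRO.

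Finally, suppose that $K=1$ and $x^1=x$. Then (5) maximizes $f(y,\bar p)$ over $X(x)$. For $y\in X(\bar x)$, the affine function $f(y,\cdot)-f(\bar x,\cdot)$ is nonnegative on $U$ and vanishes at $\bar p$. By Lemma 2, it vanishes on $U$. □

Once $\bar p$ is known, the procedure solves three LPs: one for the value $v$, one for $x^1$, and (5). It therefore runs in polynomial time.

### 3.3 Finding PRO Solutions to Any Accuracy

We now drop assumption (4).

**Definition 2.** *A solution $\bar x\in X^{\mathrm{RO}}$ is $\epsilon$-PRO if $f(y,p)\le f(\bar x,p)+\epsilon$ for all $y\in X(\bar x)$ and $p\in U$.*

The set $X(\bar x)$ contains a PRO solution. An $\epsilon$-PRO solution therefore performs within $\epsilon$ of one fixed PRO solution, uniformly over all scenarios. Its feasibility and its worst-case optimality are exact.

**Theorem 3.** *Given an instance of (1), a rational $x\in X^{\mathrm{RO}}$ and a rational $\epsilon\in(0,1]$, one can compute an $\epsilon$-PRO solution $\bar x\succeq x$ in time polynomial in the total size $L$ of the instance, $x$ and $\epsilon$.*

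The main obstacle is that feeding the output of one LP into the next can multiply the size of the numbers in every round. We avoid this by passing only scenarios from one round to the next, after rounding them with the following lemma.

**Lemma 3.** *Suppose we are given a rational $\eta\in(0,1]$, a rational $q\in U$, and at most $K$ rational affine functions, none of which vanishes identically on $U$. In polynomial time, one can compute $s\in U$ such that $\|s-q\|_\infty\le\eta$ and none of the functions vanishes at $s$. The size of $s$ is bounded by a polynomial in $K$ and the sizes of $D$, $d$ and $\eta$, independently of $q$ and of the functions.*

*Proof of Lemma 3.* From $D$ and $d$ alone, compute affinely independent points $a^0,\dots,a^r\in U$ that span the affine hull of $U$, and a rational bound $R\ge1$ on the $\ell_\infty$-diameter of $U$.

Round each coordinate of $q$ to the nearest multiple of $\eta/4$, obtaining $\hat q$. Let $q'$ be a vertex of $\{p\in U:\|p-\hat q\|_\infty\le\eta/4\}$, a polytope that contains $q$. Then $\|q'-q\|_\infty\le\eta/2$, and the size of $q'$ is bounded by a polynomial in the sizes of $D$, $d$ and $\eta$.

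Set $\theta=\eta/(2R)$ and $v^i=(1-\theta)q'+\theta a^i$. These points lie in $U$, span its affine hull, and are within distance $\eta$ of $q$. Consider their convex combinations

$$
s(\tau)=\frac{\sum_{i=0}^r\tau^iv^i}{\sum_{i=0}^r\tau^i},\qquad \tau=1,\dots,Kr+1.
$$

For each given function $\ell$, the polynomial $\sum_i\ell(v^i)\tau^i$ is nonzero and has degree at most $r$. Thus $\ell(s(\tau))=0$ for at most $r$ values of $\tau$. Some listed value of $\tau$ therefore works for all the functions, and the corresponding $s(\tau)$ has the required size. □

To state the algorithm, compute a rational $C\ge1$, of size polynomial in $L$, such that $|f_k(y,p)|\le C$ and $\|\beta_k(y)\|_1\le C$ for all $k$, $y\in X$ and $p\in U$.

For a list $S=(s^1,\dots,s^N)$ of scenarios, let $F(S)$ be the set of lexicographic maximizers of $\big(f(y,s^1),\dots,f(y,s^N)\big)$ over $X(x)$. For the empty list, $F(S)=X(x)$. The set $F(S)$ is a nonempty polytope on which each $f(\cdot,s^i)$ is constant. Moreover,

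$$
y\in F(S)\quad\Longrightarrow\quad X(y)\subseteq F(S). \tag{8}
$$

Call piece $k$ *frozen* on a set $F$ if the restriction of $f_k(y,\cdot)$ to $U$ is the same for all $y\in F$. Let $g_F$ be the pointwise minimum of the constant $C$ and the frozen pieces. Then

$$
f(y,p)\le g_F(p)\qquad\forall y\in F,\ p\in U. \tag{9}
$$

**Algorithm 1.** Start with the empty list $S$, and repeat the following steps.

1. Set $F=F(S)$. Determine the frozen pieces and $g=g_F$.
2. Compute $\rho=\max_{y\in F}\min_{p\in U}\{f(y,p)-g(p)\}$. If $\rho\ge-\epsilon$, return a maximizer $\bar x$.
3. Find at most $K$ scenarios $q^k\in U$ such that every $y\in F$ satisfies $f(y,q^k)<g(q^k)-\epsilon$ for some $k$.
4. Use Lemma 3 to replace each $q^k$ by a scenario $s\in U$ within $\ell_\infty$-distance $\epsilon/(2C)$ of it, such that $f_j(\cdot,s)$ is nonconstant on $F$ for every piece $j$ that is not frozen. Append these scenarios to $S$.

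*Proof of Theorem 3.* We verify the output, the individual steps, the number of rounds, and the size of the numbers.

1. *The output is correct.* The returned point lies in $F\subseteq X(x)$. If $y\in X(\bar x)$, then $y\in F$ by (8). By (9) and the stopping rule, $f(y,p)\le g(p)\le f(\bar x,p)+\epsilon$ for all $p\in U$.

2. *The steps reduce to linear programming.* With $a^0,\dots,a^r$ as in Lemma 3, piece $j$ is frozen exactly when each $f_j(\cdot,a^i)$ is constant on $F$. We check this by maximizing and minimizing these functions over $F$. If the piece is not frozen, we obtain $y',y''\in F$ such that $f_j(y',\cdot)-f_j(y'',\cdot)$ does not vanish identically on $U$. These differences are the functions passed to Lemma 3 in Step 4.

   For Steps 2 and 3, write $g(p)=\min_j\{\gamma_j+\delta_j^Tp\}$, evaluating the frozen pieces at one point of $F$. Let $W$ be the set of all $(w_k,r^k,\sigma_k)_{k\in[K]}$ with $w\in\Delta_K$ and

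   $$
   Dr^k\ge w_kd,\qquad -Cw_k\le\sigma_k\le w_k\gamma_j+\delta_j^Tr^k\qquad\forall j,k.
   $$

   If $w_k=0$, then $r^k=0$ because $U$ is bounded, and so $\sigma_k=0$. If $w_k>0$, the constraints say that $q^k=r^k/w_k\in U$ and $-C\le\sigma_k/w_k\le g(q^k)$. Hence $W$ is a polytope, and the biaffine function

   $$
   \Lambda(y;w,r,\sigma)=\sum_k\big(w_k\alpha_k(y)+\beta_k(y)^Tr^k-\sigma_k\big)
   $$

   satisfies $\min_W\Lambda(y;\cdot)=\min_{p\in U}\{f(y,p)-g(p)\}$.

   By LP duality, $\rho=\max_F\min_W\Lambda=\min_W\max_F\Lambda$, and optimal points for both outer problems are found by linear programming. An optimal point of $W$ gives

   $$
   \sum_{k:\,w_k>0}w_k\big(f_k(y,q^k)-g(q^k)\big)\le\rho\qquad\forall y\in F.
   $$

   When $\rho<-\epsilon$, these $q^k$ satisfy the requirement of Step 3, since $f\le f_k$.

3. *There are at most $n+1$ rounds.* Suppose that a round does not stop. Let $F'\subseteq F$ be the next set, and take $y\in\mathrm{ri}(F')$. Both $f(y,\cdot)$ and $g$ are $C$-Lipschitz in the $\ell_\infty$-norm. By Steps 3 and 4, some newly added scenario $s$ therefore satisfies $f(y,s)<g(s)$.

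   Choose $j$ with $f_j(y,s)=f(y,s)$. Since this value is below $g(s)$, piece $j$ is not frozen on $F$. By Step 4, $f_j(\cdot,s)$ is nonconstant on $F$. On $F'$, however, $f_j(\cdot,s)$ is bounded below by the constant $f(\cdot,s)$, with equality at $y$. By Lemma 2, it is constant on $F'$. Hence $\dim F'<\dim F$.

   If $\dim F=0$, all pieces are frozen and $\rho=0$, so the algorithm stops. It follows that there are at most $n+1$ rounds and that $S$ never has more than $nK$ elements.

4. *All numbers have polynomial size.* By Lemma 3, every scenario in $S$ has size bounded by one fixed polynomial in $L$, whatever the round. Let $P(S)$ be the polyhedron in the variables $(y,\lambda,\mu,t)$ defined by $y\in X$, the system of Lemma 1 for the input $x$, and $t_i\le f_j(y,s^i)$ for all $i,j$. Its description has size bounded by a fixed polynomial in $L$.

   Maximizing $t_1,\dots,t_N$ in turn gives a chain of faces of $P(S)$, the last of which projects onto $F(S)$. Each face is obtained by turning some inequalities of $P(S)$ into equations. Each optimal value $t_i^\star$ is therefore the value of an LP whose data are those of $P(S)$, and its size is bounded by a fixed polynomial in $L$.

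   Thus, in every round, $F(S)$ is described by $P(S)$ and the equations $t_i=t_i^\star$, with a uniform polynomial bound on the size. Part 2 shows that the round then takes polynomial time. Nothing except $S$ is carried to the next round. □

### 3.4 The Size of Exact PRO Solutions

One might hope to choose $\epsilon$ exponentially small and then round to an exact PRO solution, as one does in linear programming. The next result rules this out.

**Theorem 4.** *For every $n\ge1$, there is an instance of (1) with $X=[0,1/10]^n$, $m=4n$, $K=4n+1$, $O(n)$ inequalities in $U$, and all coefficients in a fixed finite set of rationals, such that every PRO solution satisfies*

$$
0<x_n\le10^{-2^{n-1}}.
$$

*Consequently, every rational PRO solution has size at least $2^{n-1}$, and no polynomial-time algorithm outputs a PRO solution, in binary encoding, for every instance of (1).*

*Proof of Theorem 4.* The uncertain parameters are $p_{ik}$, for $i\in[n]$ and $k\in[4]$. We call $i$ the *level*. The set $U$ is defined by $|p_{ik}|\le1/4$ and

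$$
\begin{aligned}
&p_{11},\,p_{13}\le\tfrac1{10},&&p_{12},\,p_{14}\le-\tfrac1{20},\\
&p_{i+1,1},\,p_{i+1,3}\le\tfrac14(p_{i1}+p_{i2}),\qquad&&p_{i+1,2},\,p_{i+1,4}\le\tfrac1{16}(p_{i3}+p_{i4}),\qquad i<n.
\end{aligned}
$$

It contains $-\frac14\mathbf 1$. The pieces are the constant $0$ and, for each $i\in[n]$,

$$
\begin{aligned}
f_{i1}&=x_i-(1-2x_i)p_{i1},\qquad&f_{i2}&=-x_i-(1+x_i)p_{i2},\\
f_{i3}&=x_i-p_{i3},&f_{i4}&=-x_i-(1-x_i)p_{i4}.
\end{aligned}
$$

For $p\in U$, the pieces $f_{i1},f_{i3}$ are strictly increasing in $x_i$, and $f_{i2},f_{i4}$ are strictly decreasing. We can write

$$
f_{ik}=\omega_k(x_i)\big(h_k(x_i)-p_{ik}\big),
$$

where $4/5\le\omega_k\le11/10$ on $[0,1/10]$ and

$$
h_1(t)=\frac t{1-2t},\quad h_2(t)=\frac{-t}{1+t},\quad h_3(t)=t,\quad h_4(t)=\frac{-t}{1-t}.
$$

On this interval, $h_1\ge h_3$, $h_2\ge h_4$ and $|h_k|\le1/8$.

Fix a PRO solution $x$. Starting from $u_1=1/10$ and $l_1=1/20$, define recursively

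$$
\begin{gathered}
\kappa_{i1}=\kappa_{i3}=u_i,\qquad\kappa_{i2}=\kappa_{i4}=-l_i,\qquad\hat p_{ik}=\min\{h_k(x_i),\kappa_{ik}\},\\
u_{i+1}=\tfrac14(\hat p_{i1}+\hat p_{i2}),\qquad l_{i+1}=-\tfrac1{16}(\hat p_{i3}+\hat p_{i4}).
\end{gathered}
$$

By induction, all these numbers have absolute value at most $1/8$. For a fixed level $i$ and $t\in[0,1/10]$, let $x[t]$ denote $x$ with its $i$th coordinate replaced by $t$.

1. *If $h_k(t)\ge\kappa_{ik}$, then the piece $f_{ik}$ is redundant at $x[t]$.* Fix $p\in U$. Let $-v\le0$ be the minimum of $0$ and the pieces of the levels $j<i$, none of which depends on $x_i$. We claim that

   $$
   p_{jk'}\le\kappa_{jk'}+\tfrac58v\qquad\forall j\le i,\ k'\in[4].
   $$

   This holds for $j=1$ by the definition of $U$. Suppose that it holds for some $j<i$. From $f_{jk'}\ge-v$ we get $p_{jk'}\le h_{k'}(x_j)+\frac54v$, and therefore $p_{jk'}\le\hat p_{jk'}+\frac54v$. The constraints of $U$ now give the claim for $j+1$.

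   Consequently, if $h_k(t)\ge\kappa_{ik}$, then

   $$
   f_{ik}(x[t],p)\ge-\tfrac{11}{10}\cdot\tfrac58v\ge-v.
   $$

   So this piece is at least the minimum of $0$ and the pieces of the lower levels.

2. *For every $i$ and $k$, there is a scenario $p^{ik}\in U$ such that*

   $$
   f(x[t],p^{ik})=\min\{0,\ \omega_k(t)(h_k(t)-\kappa_{ik})\}\qquad\forall t\in[0,1/10]. \tag{10}
   $$

   Give the coordinates of the levels $j<i$ the values $\hat p_{jk'}$. Give coordinate $(i,k)$ the value $\kappa_{ik}$, and all remaining coordinates the value $-1/4$. The constraints of $U$ at the levels $j\le i$ then read $p_{jk'}\le\kappa_{jk'}$, and they hold. At the higher levels their right sides are at least $-1/8$, so they hold too. Every coordinate other than $(i,k)$ is at most the corresponding value of $h$. Hence every other piece is nonnegative, which proves (10).

3. *If $0<2l_i\le u_i\le1/10$, then*

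   $$
   h_3(x_i)\le u_i\qquad\text{and}\qquad h_4(x_i)\le-l_i. \tag{11}
   $$

   Suppose that $x_i>u_i$, and set $t=u_i$. Since $h_1(t)\ge h_3(t)=u_i$, part 1 shows that $f_{i1}$ and $f_{i3}$ are redundant at $x[t]$. Passing from $x$ to $x[t]$ increases $f_{i2}$ and $f_{i4}$ and leaves the other levels unchanged. Thus $x[t]\succeq x$. Moreover, $h_4(x_i)\le-x_i<-l_i$, so $f_{i4}(x,p^{i4})<0$. By (10), the improvement is strict at $p^{i4}$. This contradicts the choice of $x$.

   Suppose instead that $h_4(x_i)>-l_i$, which means that $x_i<t$ for $t=l_i/(1+l_i)$. Since $h_2(t)\ge h_4(t)=-l_i$, the pieces $f_{i2}$ and $f_{i4}$ are redundant at $x[t]$. The pieces $f_{i1}$ and $f_{i3}$ increase, so again $x[t]\succeq x$. Since $x_i<u_i$, we have $f_{i3}(x,p^{i3})<0$. By (10), the improvement is strict at $p^{i3}$, which is again a contradiction.

4. *If $0<2l_i\le u_i\le1/10$, then $x_i>0$ and $0<2l_{i+1}\le u_{i+1}\le x_i^2$.* Write $t=x_i$, and evaluate all $h_k$ at $t$. By (11), we have $t>0$, $\hat p_{i3}=h_3$ and $\hat p_{i4}=h_4$. Therefore

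   $$
   0<l_{i+1}=\frac{t^2}{16(1-t)}\le\frac{t^2}{14}.
   $$

   Also by (11), $h_3\le\hat p_{i1}\le h_1$ and $h_4\le\hat p_{i2}\le h_2$. At least one of the two upper bounds is attained. Otherwise $u_i<t/(1-2t)$ and $l_i>t/(1+t)$, so that

   $$
   \frac{u_i}{l_i}<\frac{1+t}{1-2t}<2,
   $$

   contrary to the hypothesis. It follows that

   $$
   \frac{t^2}{1+t}=\min\{h_1+h_4,\ h_3+h_2\}\le\hat p_{i1}+\hat p_{i2}\le h_1+h_2=\frac{3t^2}{(1-2t)(1+t)}.
   $$

   Since $t\le1/10$, this gives $t^2/5\le u_{i+1}\le t^2$. In particular, $2l_{i+1}\le u_{i+1}$.

The hypothesis of parts 3 and 4 holds for $i=1$, and hence for all $i$ by induction. We conclude that $0<x_1\le1/10$ and $0<x_{i+1}\le u_{i+1}\le x_i^2$ for $i<n$, which is the stated bound.

If $x_n$ is rational, its denominator is at least $10^{2^{n-1}}$, whereas the instance has size polynomial in $n$. □

In these instances, a robustly optimal solution of polynomial size exists, and Theorem 1 decides in polynomial time whether it is PRO. For large $n$, however, no bounded number of polynomial-time improvement steps can reach a PRO solution from it. Floating-point notation does not remove the obstacle. After translating $X$ by $\mathbf 1$, the last coordinate of every PRO solution lies in $(1,1+10^{-2^{n-1}}]$ and needs exponentially many significant digits.

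## 4 Generalizations

We briefly examine two of our standing assumptions.

### 4.1 Mixed-Integer Models

The proofs of Lemma 1 and Theorem 1 do not use the convexity of $X$. Neither does the proof of Theorem 2 when $M=0$ and $x^1=x$. If some coordinates of $x$ must be integers, one mixed-integer LP of polynomial size therefore tests Pareto robust optimality for arbitrary pieces. When $M=0$, one such program also produces a PRO improvement.

The proof of (6) for general $M$ and the proof of Theorem 3 do use convexity, and we do not claim these results for integer models.

### 4.2 Implicitly Described Pieces

Our running times are polynomial in $K$. Sums of piecewise linear terms, and value functions of two-stage problems, can have exponentially many pieces. The following result shows that the explicit list cannot be dispensed with, even when the robust problem is easy.

**Proposition 1.** *Let $X=[0,1]$, let $U$ be a simplex, and let $f$ be jointly concave, with its hypograph given as the projection of a rational polyhedron. Then deciding whether a given robustly optimal solution is PRO is coNP-hard, although the robust problem is an LP of polynomial size.*

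*Proof of Proposition 1.* By concavity, the worst case is attained at a vertex of $U$. This gives the LP.

For hardness, take a graph with vertex set $[m]$ and edge set $E$, and an integer $c\ge0$. Deciding whether some cut has more than $c$ edges is NP-complete (Garey et al. 1976). Let

$$
U=\{p:\ p\ge-\mathbf 1,\ \mathbf 1^Tp\le m\},\qquad H(p)=\sum_{\{i,j\}\in E}|p_i-p_j|,\qquad B=2|E|+2c,
$$

$$
f(x,p)=\min\{-2c\|p\|_\infty,\ \ x-H(p),\ \ -Bp_1\}.
$$

The hypograph of $f$ has a lifted description of polynomial size. On $X\times U$, all three terms are at least $-B(2m-1)$, and the third attains this value. Hence every $x$ is robustly optimal.

Suppose that every cut has at most $c$ edges. Then $H\le2c$ on $\{-1,1\}^m$. By convexity and homogeneity, $H(p)\le2c\|p\|_\infty$ for all $p$. So $f$ does not depend on $x$, and $x=0$ is PRO.

Otherwise, some $p\in\{-1,1\}^m\subseteq U$ has $H(p)>2c$, and by symmetry we may take $p_1=-1$. Then $f(1,p)>f(0,p)$. Since $f$ is nondecreasing in $x$, the solution $1$ dominates $0$. □

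## 5 Conclusions

We extended the theorem of Iancu and Trichakis to concave piecewise linear objectives with explicit biaffine pieces over rational polytopes. In this class, Pareto robust optimality is tested by one LP. An exact PRO improvement takes a constant number of LPs when the pieces share their bilinear term, and an $\epsilon$-PRO improvement takes polynomial time in general. Exact PRO solutions can all have exponential size, so the two conclusions of the original theorem, testing and exact improvement, have different complexities once the objective has kinks.

Our lower bound lets both the number of pieces and the dimension of the uncertainty set grow. We leave open whether exact PRO solutions can be found in polynomial time when either of these is fixed.
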